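\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Time-Varying VAR Models without a Stability Condition:\\ Joint Central Limit Theory and Simultaneous Impulse Response Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Gao and Peng (2021) proved a joint central limit theorem for the coefficients and the innovation covariance of a smoothly time-varying VAR whose roots stay away from the unit circle. We show that a single unit root can make their estimator inconsistent. We then construct an estimator of the autoregressive matrices and the covariance that is asymptotically normal, with the same bias formula, under no assumption on the roots. The only requirement is a bound on the observed magnitude of the series. It allows unit roots with drift and cointegration whose rank and direction change over time. We also obtain asymptotically exact confidence regions for the whole parameter path, and simultaneous bands for structural impulse responses. Outside the smallest systems, no procedure can relax the bound on the magnitude by more than a logarithmic factor.

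\medskip
\noindent\textbf{Keywords}: Lag Augmentation; Simultaneous Inference; Time-Varying Impulse Response; Unit Roots

\noindent\textbf{JEL Classification}: C14, C32
\end{abstract}

\section{Introduction}

Vector autoregressions (VARs) with drifting coefficients are a standard way of asking whether the transmission of economic shocks has changed (Primiceri, 2005). Yan, Gao and Peng (2021), henceforth YGP, developed frequentist theory for the case in which the drift is deterministic and smooth. Their main result, Theorem 2.1, gives a uniform rate for the local linear estimator and a joint normal limit for the coefficients and the innovation covariance. Their impulse response intervals follow from it.

That theorem requires the VAR to be stable at every date. The requirement is hard to defend for series such as inflation and interest rates, and it cannot simply be dropped from the proof. The smoothing error in a coefficient multiplies the level of a regressor. With a unit root the product can exceed the innovation, and the estimator can then converge to the wrong value (Proposition \ref{P2}).

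Later work has followed two routes. The first retains stability and strengthens the inference. Karmakar, Richter and Wu (2022) and Gao, Peng, Wu and Yan (2024) give simultaneous bands for broad classes of locally stationary models, and Bodelet et al.\ (2026) treat high-dimensional regressors. The second admits unit roots of a specified form. Phillips, Li and Gao (2017) study time-varying cointegrating regressions. Gao, Peng and Yan (2023) study an error-correction model with exact unit roots, constant cointegrating rank and constant cointegrating vectors. Closest to our aim, Andrews and Li (2024) allow a scalar autoregression to move between stationarity and a unit root. They obtain uniformly valid intervals for the autoregressive parameter at one date from a nonstandard limit law. We know of no distribution theory for time-varying VARs that leaves the roots unrestricted.

Our construction adds a distant lag to the regression and removes its effect in short blocks of time. Adding lags to restore normality is due to Toda and Yamamoto (1995) and Dolado and L\"utkepohl (1996); Inoue and Kilian (2020) and Montiel Olea and Plagborg-M{\o}ller (2021) use it for impulse responses. Those papers have constant coefficients. Here the coefficients on the added lag are unknown functions multiplying a possibly huge regressor. We partial them out on a finer time scale, in the spirit of Robinson (1988) and Fan and Zhang (1999), and control the resulting error with the least squares recursion of Lai and Wei (1982).

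The paper makes three contributions. First, it proves the joint central limit theorem with no condition on the roots. In stable models the new condition holds automatically, and the variance can be brought arbitrarily close to that of YGP. Second, it extends the normal approximation from one date to the entire path, including the endpoints. This yields bands for structural responses over time and across horizons. Third, it shows that the condition on the magnitude of the series is necessary up to logarithms.

Section 2 contains the model, the estimator and the limit theory. Section 3 treats necessity, and Section 4 discusses what remains open. Appendix A proves the main results from the lemmas in Appendix B.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The symbols $\otimes$, $\vect$ and $\vech$ have their usual meanings. For a kernel $K$, $\tilde c_2=\int u^2K(u)\,du$ and $\tilde v_0=\int K^2(u)\,du$. The letter $M$ denotes a positive constant that does not depend on $T$ and may change from line to line.

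\section{The Time-Varying VAR($p$) Model}

The observations $x_{1-p},\dots,x_T\in\mathbb R^d$ satisfy
\begin{equation}\label{model}
x_t=a(\tau_t)+\sum_{j=1}^pA_j(\tau_t)x_{t-j}+\eta_t,\qquad \eta_t=\omega(\tau_t)\epsilon_t,\qquad \tau_t=t/T,
\end{equation}
for $1\le t\le T$, where $p$ is any known upper bound on the lag order. Put $A=[A_1,\dots,A_p]$ and $\Omega=\omega\omega^\top$. The target is
\[
\theta(\tau)=\big(\vect A(\tau)^\top,\ \vech\Omega(\tau)^\top\big)^\top .
\]
The functions and distributions in \eqref{model} may change with $T$, while $d$, $p$ and the constants in the assumptions are fixed. Each result therefore holds uniformly over any class of models on which its conditions hold uniformly.

\begin{assumption}\label{A1}
For an integer $s\ge2$, the functions $a$ and $A$ have $s$ continuous derivatives on $[0,1]$, and $\omega$ has two. The functions and these derivatives are bounded by $L$, and $\lambda_{\min}(\Omega(\tau))\ge1/L$.
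\end{assumption}

\begin{assumption}\label{A2}
$\{\epsilon_t,\F_t\}$ is a martingale difference sequence (m.d.s.), and $x_{1-p},\dots,x_0$ are $\F_0$-measurable. Moreover, $E(\epsilon_t\epsilon_t^\top|\F_{t-1})=I_d$, $E(\|\epsilon_t\|^4|\F_{t-1})\le L$, and $E\|\epsilon_t\|^\delta\le L$ for some $\delta>4$.
\end{assumption}

With $s=2$ these are the smoothness and moment conditions of YGP. Their conditions on the roots and on the pre-sample have been removed.

An infinite moving average representation is no longer available, so we use a finite one. Let $X_t=(x_t^\top,\dots,x_{t-p+1}^\top)^\top$ and $J=[I_d,0]$. Let $\Phi(\tau)$ be the companion matrix, so that $X_t=\Phi(\tau_t)X_{t-1}+J^\top(a(\tau_t)+\eta_t)$. Fix an integer $q\ge p$. For $q<t\le T$ define
\[
z_t=\begin{pmatrix}1\\X_{t-q-1}\end{pmatrix},\qquad
u_t=\sum_{i=1}^q\Phi(\tau_{t-1})\cdots\Phi(\tau_{t-i+1})J^\top\eta_{t-i},
\]
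where the product is the identity for $i=1$. Put
\[
\Gamma(\tau)=\sum_{i=0}^{q-1}\Phi^i(\tau)J^\top\Omega(\tau)J\,\Phi^i(\tau)^\top .
\]

\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, there is a nonrandom matrix function $H$ on $[q/T,1]$, with derivatives of orders $0,\dots,s$ bounded by $M$, such that
\begin{equation}\label{rep}
Y_t:=\begin{pmatrix}x_t\\X_{t-1}\end{pmatrix}=H(\tau_t)z_t+\begin{pmatrix}A(\tau_t)u_t+\eta_t\\u_t\end{pmatrix}.
\end{equation}
Further, $E(u_t|\F_{t-q-1})=0$, $E(u_tu_t^\top|\F_{t-q-1})=\Gamma(\tau_t)+O(1/T)$, and the eigenvalues of $\Gamma(\tau)$ lie in $[1/M,M]$.
\end{proposition}

All the persistence is thus carried by $H(\tau_t)z_t$. What is left is a regression with coefficient $A(\tau_t)$, error $\eta_t$ and a well-conditioned regressor $u_t$.

\subsection{Estimation}

\begin{assumption}\label{A3}
$K$ is symmetric, nonnegative and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and integrates to one. The bandwidth satisfies $h\to0$ and $Th\ge T^c$ for some $c>0$.
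\end{assumption}

We first record why a new estimator is needed. YGP regress $x_t$ on $(1,c_t)^\top\otimes(1,X_{t-1}^\top)^\top$ with weights $K(c_t)$, where $c_t=(\tau_t-\tau)/h$.

\begin{proposition}\label{P2}
Let $d=2$, $p=1$, $x_0=0$, $h=T^{-1/5}$, and
\[
x_{1t}=x_{1,t-1}+\epsilon_{1t},\qquad x_{2t}=(\tau_t-\tfrac12)^2x_{1,t-1}+\epsilon_{2t},
\]
with i.i.d.\ $N(0,I_2)$ innovations. The $(2,2)$ entry of $A_1(1/2)$ is $0$, but its YGP estimator converges in probability to $1$.
\end{proposition}

Our estimator is tuned by the observed magnitude of the data. Define
\begin{equation}\label{tune}
R_T=1+\max_{1-p\le t\le T}\|x_t\|,\quad
r_T=\Big\{R_T\Big(\frac{\log T}{T}\Big)^{s}\Big\}^{\frac{2}{2s+1}},\quad
m=\Big\lceil\min\Big\{(Th)^{2/3},\frac{\log T}{r_T}\Big\}\Big\rceil .
\end{equation}

\emph{Step 1.} Cut $\{q+1,\dots,T\}$ into consecutive blocks of $m$ dates; the last may be shorter. Let $w_t=(1,\tau_t,\dots,\tau_t^{s-1})^\top\otimes z_t$. For a block $\B$, let $Y_\B$ and $W_\B$ have rows $Y_t^\top$ and $w_t^\top$, $t\in\B$. Compute the ridge residuals
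\[
Y_\B-W_\B(I+W_\B^\top W_\B)^{-1}W_\B^\top Y_\B ,
\]
and denote their rows by $(\wt x_t^\top,\wt u_t^\top)$.

\emph{Step 2.} Smooth the residuals. From here on, sums over $t$ run over $q<t\le T$. Let $(\wh A(\tau),\wh A^*(\tau))$ minimize
\[
\sum_tK(c_t)\,\|\wt x_t-(A+c_tA^*)\wt u_t\|^2 ,
\]
and let $\wh\eta_t=\wh\eta_t(\tau)$ be the residuals of this fit. With the local linear weights
\[
l_t(\tau)=\frac{K(c_t)}{Th}\,(1,0)\,P(\tau)^{-1}\binom{1}{c_t},\qquad
P(\tau)=\frac1{Th}\sum_tK(c_t)\begin{pmatrix}1&c_t\\c_t&c_t^2\end{pmatrix},
\]
set $\wh\Omega(\tau)=\sum_tl_t(\tau)\wh\eta_t\wh\eta_t^\top$. This defines $\wh\theta(\tau)$. Its variance is estimated by
\[
\wh V(\tau)=Th\sum_tl_t^2(\tau)\diag\big(\wh\Gamma^{-1}(\tau)\otimes\wh\Omega(\tau),\ \wh\chi_t\wh\chi_t^\top\big),
\]
where $\wh\Gamma(\tau)=\sum_tl_t(\tau)\wt u_t\wt u_t^\top$ and $\wh\chi_t=\vech(\wh\eta_t\wh\eta_t^\top-\wh\Omega(\tau))$.

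The distribution theory uses one more assumption. YGP impose its first half, and they need nondegeneracy to invert their variance matrix.

\begin{assumption}\label{A4}
The third and fourth moments of $\epsilon_t$ given $\F_{t-1}$ are nonrandom, and $\lambda_{\min}\{\Var(\vech\epsilon_t\epsilon_t^\top)\}\ge1/L$.
\end{assumption}

Finally, let $N_t$ be i.i.d.\ standard normal vectors of the same length as $\theta$, independent of the data, and put
\[
Z(\tau)=\frac{\sum_tl_t(\tau)N_t}{\|l(\tau)\|},\qquad \|l(\tau)\|^2=\sum_tl_t^2(\tau).
\]
The law of this process is known and can be simulated.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item If $r_T\to_P0$ and $T^{1-4/\delta}h/\log T\to\infty$, then
\[
\sup_{\tau\in[0,1]}\|\wh\theta(\tau)-\theta(\tau)\|=O_P\Big(h^2+\sqrt{\tfrac{\log T}{Th}}+r_T\Big).
\]
\item Let Assumption \ref{A4} hold and $Th\,r_T^2\to_P0$. Suppose that either $Th^5\to0$, or $Th^5=O(1)$ and $\theta^{(2)}$ is equicontinuous in $T$. Then for each $\tau\in(0,1)$,
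\[
\sqrt{Th}\,\wh V^{-1/2}(\tau)\Big(\wh\theta(\tau)-\theta(\tau)-\tfrac12h^2\tilde c_2\theta^{(2)}(\tau)\Big)\to_DN(0,I).
\]
\item Let Assumption \ref{A4} hold with moments that do not depend on $t$. With $\delta'=\min(\delta,6)$, suppose that
\[
Th\,r_T^2(\log T)^4\to_P0,\qquad Th^5\log T\to0,\qquad T^{1-4/\delta'}h/(\log T)^6\to\infty .
\]
Then $\wh S(\tau)=\sqrt{Th}\,\wh V^{-1/2}(\tau)(\wh\theta(\tau)-\theta(\tau))$ satisfies
\[
\sup_{x}\Big|\Pr\Big(\sup_{\tau\in[0,1]}\|\wh S(\tau)\|\le x\Big)-\Pr\Big(\sup_{\tau\in[0,1]}\|Z(\tau)\|\le x\Big)\Big|\to0 .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Stable models.} Under the assumptions of YGP we have $R_T=O_P(T^{1/\delta})$, so $r_T=o_P(T^{-1/2})$ and the conditions on $r_T$ are automatic. The bias in part 2 is theirs, and so is the variance block for $\wh\Omega$. The block for $\wh A$ is $\tilde v_0\Gamma^{-1}\otimes\Omega$. Theirs is the limit of this matrix as $q\to\infty$, which is approached geometrically fast. Part 2 also dispenses with their condition $T^{1-4/\delta}h/\log T\to\infty$, which together with $Th^5=O(1)$ forces $\delta>5$.

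\medskip
\noindent\emph{Unstable models.} Every bandwidth with $Th^5=O(1)$ satisfies $Th\,r_T^2\to_P0$ if
\begin{equation}\label{thr}
R_T=o_P\big(T^{(3s-1)/5}(\log T)^{-s}\big).
\end{equation}
More generally, suppose $R_T=O_P(T^\gamma)$ for some $\gamma<s$. Then part 2 applies with
\begin{equation}\label{band}
Th=\min\{T^{4/5},\,T^{4(s-\gamma)/(2s+1)}\}/(\log T)^2 .
\end{equation}

To check such bounds, suppose that $X_0=O_P(\sqrt T)$ and that $\|\Phi(\tau_t)\cdots\Phi(\tau_{j+1})\|\le MT^{\iota-1}$ for all $j\le t$. Iterating the model gives $R_T=O_P(T^\iota)$. If $a\equiv0$, Lemma \ref{L1} with $\lambda=(\log T/T)^{1/2}$ and a union bound improve this to $O_P(T^{\iota-1/2}\sqrt{\log T})$.

The value $\iota=1$ is attained whenever $\Phi=C\Lambda C^{-1}$, with $C(\cdot)$ and its inverse bounded and Lipschitz, and $\|\Lambda(\tau)\|_{op}\le1+M/T$. This covers real, seasonal and local-to-unity roots, and cointegration of changing rank and direction. Without drift, such models satisfy \eqref{thr} with $s=2$. With drift, they satisfy it with $s=3$; for $s=2$, part 2 applies as soon as $Th^5(\log T)^8\to0$. In all these cases part 3 holds for $h=T^{-b}$ with $1/5<b<1-4/\delta'$. Driftless systems integrated of order two ($\iota=2$) satisfy \eqref{thr} with $s=3$.

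\medskip
\noindent\emph{The intercept.} YGP also estimate $a(\tau)$. We omit it because it cannot be estimated consistently in this generality. Take $d=p=1$, $x_0=0$ and standard normal errors. Compare $(a,A)=(1,1)$ with $(a,A)=(1-\tau+1/T,\ 1+1/T)$. The conditional means differ by $(x_{t-1}-t+1)/T$, so the Kullback--Leibler divergence is $\sum_{t=1}^T(t-1)/(2T^2)\le1/4$. Both models have $R_T=O_P(T)$. The intercept does not enter the impulse responses.

\subsection{On Impulse Responses}

The structural response at horizon $j$ is $B_j(\tau)=J\Phi^j(\tau)J^\top\omega(\tau)$. Under short-run timing restrictions, $\omega$ is the Cholesky factor of $\Omega$. Under long-run restrictions, $\Psi\omega$ is the Cholesky factor of $\Psi\Omega\Psi^\top$, where $\Psi=(I_d-\sum_iA_i)^{-1}$. In both cases an entry of $B_j(\tau)$ has the form $f(\theta(\tau))$.

Call such a response \emph{regular at $\tau$} if $\|\nabla f(\theta(\tau))\|\ge1/M$ and, under long-run restrictions, $\|\Psi(\tau)\|\le M$. Under short-run restrictions, regularity is automatic for $1\le j\le p$. Indeed, $J\Phi^jJ^\top$ equals $A_j$ plus a function of $A_1,\dots,A_{j-1}$, so the gradient contains a column of $\omega$. It is also automatic for the free entries of $B_0$, because the Cholesky map has a smooth inverse. As $p$ need only bound the lag order, any fixed set of horizons can be made regular. Put
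\[
\wh\sigma_f(\tau)=\|\wh V^{1/2}(\tau)\nabla f(\wh\theta(\tau))\|,\qquad
\wh\beta_f(\tau)=\wh V^{1/2}(\tau)\nabla f(\wh\theta(\tau))/\wh\sigma_f(\tau).
\]

\begin{theorem}\label{T2}
\begin{enumerate}
\item Under the conditions of Theorem \ref{T1}.2, if $f$ is regular at $\tau$, then
\[
\frac{\sqrt{Th}}{\wh\sigma_f(\tau)}\Big\{f(\wh\theta(\tau))-f(\theta(\tau))-\tfrac12h^2\tilde c_2\nabla f(\theta(\tau))^\top\theta^{(2)}(\tau)\Big\}\to_DN(0,1).
\]
\item Under the conditions of Theorem \ref{T1}.3, let $\mathcal R$ be a fixed finite set of responses that are regular uniformly on $[0,1]$. For $\alpha\in(0,1)$, let $\wh{\mathsf c}$ be the $(1-\alpha)$ quantile, given the data, of $\max_{f\in\mathcal R}\sup_\tau|\wh\beta_f(\tau)^\top Z(\tau)|$. Then
\[
\Pr\Big(|f(\wh\theta(\tau))-f(\theta(\tau))|\le\frac{\wh{\mathsf c}\,\wh\sigma_f(\tau)}{\sqrt{Th}}\ \text{ for all }f\in\mathcal R,\ \tau\in[0,1]\Big)\to1-\alpha .
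\]
\item Under the conditions of Theorem \ref{T1}.3, let $\mathsf c$ be the $(1-\alpha)$ quantile of $\sup_\tau\|Z(\tau)\|$, and let
\[
\mathcal C(\tau)=\{\vartheta:\sqrt{Th}\,\|\wh V^{-1/2}(\tau)(\wh\theta(\tau)-\vartheta)\|\le\mathsf c\}.
\]
Then $\Pr(\theta(\tau)\in\mathcal C(\tau)\text{ for all }\tau)\to1-\alpha$. Hence the images $f(\mathcal C(\tau))$ cover all well-defined responses, at all dates and all horizons $j\ge0$, with limiting probability at least $1-\alpha$. No regularity is needed.
\end{enumerate}
\end{theorem}

Simulating the critical value from $Z$ follows the practice of Gao et al.\ (2024). Their bands cover nonlinear volatility models, which ours do not, but they require i.i.d.\ innovations and a contraction condition.

\section{Necessity of the Condition on the Magnitude}

Let $\mathcal P_T(R)$ consist of the laws of \eqref{model} that satisfy Assumption \ref{A1}, have i.i.d.\ $N(0,I_d)$ innovations independent of the initial values, and obey $\Pr(\max_{1-p\le t\le T}\|x_t\|>R)\le1/T$.

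\begin{theorem}\label{T3}
Suppose that $(d-1)p>s$ and that $L$ exceeds a constant depending only on $(d,p,s)$. Fix $\tau\in[0,1]$, let $R=R(T)\ge T^{s/2}\log T$, and put
\[
\Delta_T=\min\Big\{1,\Big(\frac{R}{T^s\log T}\Big)^{2/(2s+1)}\Big\}.
\]
There is $c>0$ such that every sequence of estimators $\check\Omega$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\mathcal P_T(R)}\Pr\big(\|\check\Omega-\Omega(\tau)\|\ge c\Delta_T\big)\ge\tfrac12 .
\]
The same holds for $A_1(\tau)$. Both statements remain true when the class is restricted to models whose companion matrices have all eigenvalues strictly inside the unit circle.
\end{theorem}

Any point of a confidence set is an estimator. So no set with uniform asymptotic coverage above $1/2$ has diameter $o_P(\Delta_T)$ uniformly on $\mathcal P_T(R)$, and no estimator has error $O_P((Th)^{-1/2})$ there if $Th\Delta_T^2\to\infty$. For $R\le T^s$ we have $r_T=O_P(\Delta_T(\log T)^{6/5})$ on this class. The condition $Th\,r_T^2\to_P0$ is therefore sharp up to logarithms, and so is \eqref{thr}.

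In particular, let $R=T^\gamma$. For $(3s-1)/5<\gamma<s$, the normal confidence sets based on \eqref{band} have the smallest possible diameter up to logarithms. For $\gamma>s$, no valid set shrinks at all. With $s=2$, the restriction on $(d,p)$ admits the three-variable VAR(3) that YGP fit to U.S.\ data.

The proof hides part of the innovation variance in a random smooth coefficient. This adapts an idea used by Wang, Brown, Cai and Levine (2008) for variance estimation in regression.

\section{Conclusions and Discussion}

Normal inference on the dynamics and the shocks of a time-varying VAR does not depend on the location of the roots. It depends on how large the series becomes relative to the smoothness of the coefficients, and that magnitude is observed.

The robustness has costs. With fixed $q$, the estimator converges at rate $\sqrt{Th}$ even in directions where a unit root permits a faster rate, such as that obtained by Andrews and Li (2024) in the scalar case. A logarithmic gap separates Theorems \ref{T1} and \ref{T3}, and we have not determined the threshold when $(d-1)p\le s$. The results are asymptotic. Finite-sample performance and the choice of $q$ and $h$ remain to be studied.

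\appendix
\section{Proofs}

\subsection{Notation}

Write $n=Th$ and $\rho_T=(\log T/n)^{1/2}$. The \emph{window} of $\tau$ is the set of dates $t>q$ with $|\tau_t-\tau|\le h$. By Riemann approximation, the eigenvalues of $P(\tau)$ lie in $[1/M,M]$ uniformly on $[0,1]$. Also $\sum_tl_t=1$, $\sum_tl_tc_t=0$ and $\|l\|^2\asymp1/n$.

A sequence $\kappa_t$ is \emph{admissible} at $\tau$ if it vanishes outside the window, $|\kappa_t|\le1$ and $|\kappa_{t+1}-\kappa_t|\le1/n$. Up to a constant factor, $c_t^jK(c_t)$, $nl_t$ and $n^2l_t^2$ are admissible. So are their products with $g(\tau_t)$, whenever $g$ is bounded and $(M/h)$-Lipschitz on the window. Our bounds are suprema over admissible sequences, so they also apply to random ones.

We treat two cases at once.
\begin{itemize}
\item[(U)] $\U=[0,1]$ and $N=T$, with $T^{1-4/\delta}h/\log T\to\infty$. All dates are \emph{relevant}.
\item[(P)] $\U=\{\tau\}$ and $N=n$. The \emph{relevant} dates are those with $|t-T\tau|\le3n$.
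\end{itemize}
Put $b=N^{2/\delta}$. In both cases $b\rho_T\to0$, and the maximum of $\|\epsilon_{t-i}\|^2$ over relevant $t$ and $0\le i\le q$ is $O_P(b)$. Define
\[
\bar r=r_T+n^{-2/3}\log T+n^{-1}b\log T ,
\]
so that $\bar r=r_T+o(\rho_T)$. Stochastic orders below are uniform in $\tau\in\U$.

Let $\wt\eta_t=\wt x_t-A(\tau_t)\wt u_t$, $v_t=(\eta_t^\top,u_t^\top)^\top$ and $\wt v_t=(\wt\eta_t^\top,\wt u_t^\top)^\top$. Put
\[
\chi_t=\vech(\eta_t\eta_t^\top-\Omega(\tau_t)),\qquad \Xi_t=E\chi_t\chi_t^\top,\qquad
\psi_t=\begin{pmatrix}\Gamma^{-1}(\tau_t)u_t\otimes\eta_t\\ \chi_t\end{pmatrix}.
\]
Then $\psi_t$ is an m.d.s.\ with $E\|\psi_t\|^{\delta/2}\le M$.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\Pi_i(\tau)=\Phi(\tau-1/T)\cdots\Phi(\tau-i/T)$, with $\Pi_0=I$. Iterating the companion form $q$ times gives $X_{t-1}=H_2(\tau_t)z_t+u_t$, where
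\[
H_2(\tau)=\Big[\sum_{i=1}^q\Pi_{i-1}(\tau)J^\top a(\tau-i/T),\ \ \Pi_q(\tau)\Big].
\]
Then \eqref{model} gives \eqref{rep}, with upper block $[a,0]+AH_2$ and lower block $H_2$. The derivative bounds and the conditional moments follow from Assumptions \ref{A1} and \ref{A2}.

The square matrix $[J^\top,\Phi J^\top,\dots,\Phi^{p-1}J^\top]$ has bounded entries and is block triangular with identity diagonal blocks. Its inverse is therefore bounded. Since $q\ge p$, this gives $\lambda_{\min}(\Gamma)\ge1/M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $t_0=\lfloor T/2\rfloor$ and $\pi_T=h^2x_{1,t_0}$. Then $|\pi_T|\to_P\infty$, and $x_{1t}/x_{1,t_0}\to_P1$ uniformly on the window of $1/2$.

The estimate minus one is the coefficient on $x_{2,t-1}$ when the response is changed to $x_{2t}-x_{2,t-1}$. This response has mean square $O_P(1)$ on the window. Replace the regressors $x_{1,t-1}$ and $x_{2,t-1}$ by $(x_{1,t-1}-x_{1,t_0})/\sqrt n$ and $x_{2,t-1}/\pi_T$. This multiplies the coefficient by $\pi_T$.

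By Donsker's theorem, the normalized Gram matrix now converges in law to that of $(1,c)\otimes(1,\mathbb W(c),c^2)$ in $L^2(K(c)\,dc)$, where $\mathbb W$ is a two-sided Brownian motion. The limit is almost surely nonsingular, because $\mathbb W$ is nowhere differentiable. Hence the new coefficients are $O_P(1)$, and the estimate is $1+O_P(1/|\pi_T|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{A linear expansion.} In all three parts $r_T\to_P0$. By Lemmas \ref{L3} and \ref{L4}, uniformly over admissible $\kappa$,
\begin{equation}\label{mom}
\begin{split}
\frac1n\sum_t\kappa_t\wt v_t\wt v_t^\top&=\frac1n\sum_t\kappa_tv_tv_t^\top+O_P(\bar r)\\
&=\frac1n\sum_t\kappa_t\diag(\Omega(\tau_t),\Gamma(\tau_t))+O_P(\rho_T+\bar r).
\end{split}
\end{equation}
Let $\Upsilon_t=A(\tau_t)-A(\tau)-A^{(1)}(\tau)(\tau_t-\tau)$. The entries of $K(c_t)\Upsilon_t/h^2$ are admissible up to a constant. The normal equations read
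\[
[\wh A-A,\ \wh A^*-hA^{(1)}](\tau)\cdot\frac1n\sum_tK(c_t)\wt u_t^*\wt u_t^{*\top}=\frac1n\sum_tK(c_t)(\wt\eta_t+\Upsilon_t\wt u_t)\wt u_t^{*\top},
\]
where $\wt u_t^*=(1,c_t)^\top\otimes\wt u_t$. By \eqref{mom}, the Gram matrix on the left is $P(\tau)\otimes\Gamma(\tau)+O_P(h+\rho_T+\bar r)$. The right side is
\[
\frac1n\sum_tK(c_t)\,(1,c_t)\otimes\big(\eta_tu_t^\top+\Upsilon_t\Gamma(\tau)\big)+O_P\big(\bar r+h^2(h+\rho_T)\big).
\]
So $\wh A-A$ and $\wh A^*-hA^{(1)}$ are $O_P(\zeta)$, where $\zeta=h^2+\rho_T+\bar r$. With $\zeta'=\bar r+(h+\rho_T)(h^2+\rho_T)$,
\[
\wh A(\tau)-A(\tau)=\sum_tl_t\Upsilon_t+\sum_tl_t\eta_tu_t^\top\Gamma^{-1}(\tau)+O_P(\zeta').
\]
Here $\sum_tl_t\Upsilon_t=\sum_tl_tA(\tau_t)-A(\tau)$. By Lemma \ref{L3}, replacing $\Gamma^{-1}(\tau)$ by $\Gamma^{-1}(\tau_t)$ costs $O_P(h\rho_T)$.

Next, $\wh\eta_t=\wt\eta_t+\Upsilon_t'\wt u_t$ with $\Upsilon'_t=\Upsilon_t-(\wh A-A)-c_t(\wh A^*-hA^{(1)})$. On the window, $\Upsilon'_t$ is $O_P(\zeta)$ and its increments are $O_P(\zeta/n)$. Thus \eqref{mom} yields $\wh\Omega=\sum_tl_t\eta_t\eta_t^\top+O_P(\bar r+\zeta^2)$. Since $\zeta^2=O_P(\zeta')$, we obtain
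\begin{equation}\label{bah}
\wh\theta(\tau)=\sum_tl_t(\tau)\theta(\tau_t)+\sum_tl_t(\tau)\psi_t+O_P(\zeta').
\end{equation}

\emph{Part 1.} Use case (U). The first sum in \eqref{bah} is $\theta(\tau)+O(h^2)$. The second is $O_P(\rho_T)$ by Lemma \ref{L3}.

\emph{The variance estimator.} Under Assumption \ref{A4}, put
\[
V(\tau)=n\sum_tl_t^2\diag(\Gamma^{-1}(\tau)\otimes\Omega(\tau),\ \Xi_t).
\]
Its eigenvalues lie in $[1/M,M]$. In parts 2 and 3 we have $n\bar r^2\to_P0$ and $N^{4/\delta'}/n\to0$.

The sequences $\chi_t\chi_t^\top-\Xi_t$ and $\|\epsilon_t\|^4-E\|\epsilon_t\|^4$ are m.d.s.\ bounded in $L^{\delta'/4}$. By Burkholder's inequality, their maximal partial sums over the relevant dates are $O_P(N^{4/\delta'})$. Summation by parts gives
\[
n\sum_tl_t^2(\chi_t\chi_t^\top-\Xi_t)=O_P(N^{4/\delta'}/n).
\]
Write $\langle y\rangle_k^k=n^{-1}\sum\|y_t\|^k$, with the sum over the window. The same bound gives $\langle v\rangle_4=O_P(1)$. By Lemma \ref{L4},
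\[
\langle\wt v-v\rangle_4^4\le n\langle\wt v-v\rangle_2^4=O_P(n\bar r^2).
\]
Hence $\langle\wh\eta-\eta\rangle_4$ and $\langle\wh\chi-\chi\rangle_2$ are $O_P((n\bar r^2)^{1/4}+\zeta+h)$. Applying \eqref{mom} to $\wh\Gamma$, we conclude that
\begin{equation}\label{var}
\wh V(\tau)-V(\tau)=O_P\big((n\bar r^2)^{1/4}+\zeta+h+N^{4/\delta'}/n\big).
\end{equation}

\emph{Part 2.} Use case (P). Then $\sqrt n\,\zeta'\to_P0$, and \eqref{var} is $o_P(1)$. Under equicontinuity, the first sum in \eqref{bah} equals $\theta(\tau)+\frac12h^2\tilde c_2\theta^{(2)}(\tau)+o(h^2)$. If $Th^5\to0$, all terms of order $h^2$ are negligible.

With $\Gamma$ and $\Omega$ evaluated at $\tau_t$, the matrix $E(\psi_t\psi_t^\top|\F_{t-1})$ has blocks
\begin{equation}\label{cv}
(\Gamma^{-1}u_tu_t^\top\Gamma^{-1})\otimes\Omega,\qquad (\Gamma^{-1}u_t)\otimes E(\eta_t\chi_t^\top),\qquad \Xi_t .
\end{equation}
Lemma \ref{L3} gives $n\sum_tl_t^2E(\psi_t\psi_t^\top|\F_{t-1})=V(\tau)+o_P(1)$. Also $\sum_tE\|\sqrt n\,l_t\psi_t\|^{\delta/2}=O(n^{1-\delta/4})\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cram\'er--Wold device give $\sqrt n\,V^{-1/2}\sum_tl_t\psi_t\to_DN(0,I)$. This proves part 2.

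\emph{Part 3.} Use case (U). Now $\Xi_t=\Xi(\tau_t)$ for a Lipschitz function $\Xi$. The matrix $\Sigma=\diag(\Gamma^{-1}\otimes\Omega,\Xi)$ is Lipschitz in $\tau$, with eigenvalues in $[1/M,M]$. The rate conditions give $n\bar r^2(\log T)^4\to_P0$. So \eqref{var} implies
\begin{equation}\label{var2}
\wh V(\tau)/(n\|l(\tau)\|^2)=\Sigma(\tau)+o_P(1/\log T).
\end{equation}
Put $\phi_t=\Sigma^{-1/2}(\tau_t)\psi_t$ and $S(\tau)=\sum_tl_t\phi_t/\|l\|$. By Lemma \ref{L3}, $S(\tau)=O_P(\sqrt{\log T})$ and
\[
\sum_tl_t\psi_t=\Sigma^{1/2}(\tau)\sum_tl_t\phi_t+O_P(h\rho_T).
\]
Since $\sqrt{n\log T}\,(h^2+\zeta')\to_P0$, equations \eqref{bah} and \eqref{var2} give
\begin{equation}\label{SS}
\sup_{\tau\in[0,1]}\|\wh S(\tau)-S(\tau)\|=o_P(1/\sqrt{\log T}).
\end{equation}
By \eqref{cv} and Proposition \ref{P1}, $E(\phi_t\phi_t^\top|\F_{t-q-1})=I+O(1/T)$. Apply Lemma \ref{L5} with $\mathcal I$ the set of all pairs $(\tau,\beta)$. Its anti-concentration bound absorbs the error in \eqref{SS}.
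\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
A regular $f$ has bounded first and second derivatives on a ball of fixed radius around $\theta(\tau)$. Part 1 follows from Theorem \ref{T1}.2 and \eqref{var} by the delta method, applied along subsequences on which $V(\tau)$ and $\nabla f(\theta(\tau))$ converge.

For part 2, let $\beta_f=\Sigma^{1/2}\nabla f(\theta)/\|\Sigma^{1/2}\nabla f(\theta)\|$. By Theorem \ref{T1}.1 and \eqref{var2}, $\wh\beta_f-\beta_f=o_P(1/\log T)$ uniformly in $\tau$. A Taylor expansion and \eqref{SS} give
\[
\sqrt n\,\{f(\wh\theta)-f(\theta)\}/\wh\sigma_f=\wh\beta_f^\top\wh S+O_P(\sqrt n\,\rho_T^2)=\beta_f^\top S+o_P(1/\sqrt{\log T}).
\]
Likewise, $\wh\beta_f^\top Z=\beta_f^\top Z+o_P(1/\sqrt{\log T})$.

Let $F_T$ be the distribution function of $\max_f\sup_\tau|\beta_f^\top Z|$, and apply Lemma \ref{L5} with $\mathcal I=\{(\tau,\beta_f(\tau))\}$. The distribution function of the largest absolute studentized error is uniformly within $o(1)$ of $F_T$. The conditional distribution function of the simulated statistic is uniformly within $o_P(1)$ of $F_T$. The largest jump of $F_T$ tends to zero. Hence, for each small $\varepsilon>0$, $\wh{\mathsf c}$ lies between the $(1-\alpha\mp\varepsilon)$ quantiles of $F_T$ with probability tending to one. The claim follows on letting $\varepsilon\to0$.

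Part 3 follows from Theorem \ref{T1}.3 and the same bound on jumps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $k=s+1$, $d'=d-1$, $\mu=R/2$ and $\Delta=c_0\Delta_T$, where $c_0\in(0,1]$ is a small constant. For large $T$, $\Delta\ge1/T$. Write $z=e^{-i\lambda}$ and $D=|1-z|^{2k}$, and let $\int$ stand for $(2\pi)^{-1}\int_{-\pi}^\pi d\lambda$.

\emph{Step 1: two stable VARs.} Choose integers $k_1,\dots,k_{d'}\in[0,p]$ with sum $k$. Let $B(z)$ be the $d'\times d'$ upper bidiagonal matrix with diagonal entries $(1-z)^{k_i}$ and superdiagonal entries $z$. With $e_1$ the first unit vector, put
\[
F_j=B^*B+j\Delta^{2k}e_1e_1^\top,\qquad j=1,2.
\]
The $(1,1)$ cofactor $\varpi$ of $B^*B$ is the squared norm of the first row of $\operatorname{adj}B$. That row ends in $\pm z^{d'-1}$, so $1\le\varpi\le M$. Moreover,
\[
\det F_j=D+j\Delta^{2k}\varpi>0 .
\]
Thus $F_j$ is a positive definite trigonometric matrix polynomial of degree at most $p$ with real coefficients. By the matrix Fej\'er--Riesz theorem (Rosenblum, 1968),
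\[
F_j=C_j(z)^*\Omega_j^{-1}C_j(z),\qquad C_j(z)=I-\sum_{i=1}^pC_{j,i}z^i,
\]
with real matrices $C_{j,i}$ and $\Omega_j>0$, and with $\det C_j(z)\ne0$ for $|z|\le1$.

The function $\log\det C_j(z)=-z\tr C_{j,1}+\cdots$ is analytic on the closed disc. Therefore
\[
\int\log\det F_j=-\log\det\Omega_j,\qquad \int\cos\lambda\,\log\det F_j=-\tr C_{j,1}.
\]
Since $\int\log D=0$, we get $\det\Omega_j^{-1}\ge1$. Also $\int F_j=\Omega_j^{-1}+\sum_iC_{j,i}^\top\Omega_j^{-1}C_{j,i}$ is bounded. It follows that $\Omega_j$, $\Omega_j^{-1}$ and $C_{j,i}$ are bounded by constants depending only on $(d,p,s)$.

The function $\log(\det F_2/\det F_1)$ is nonnegative. It is at least $\log(3/2)$ for $|\lambda|\le\Delta$, and at most $M\Delta^{2k}$ for $|\lambda|\ge\pi/2$. For small $c_0$, both $\log\det\Omega_1-\log\det\Omega_2$ and $\tr C_{1,1}-\tr C_{2,1}$ thus exceed $\Delta/M$. Hence, for some $c>0$,
\begin{equation}\label{sep}
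\|\Omega_1-\Omega_2\|\ge2c\Delta_T,\qquad\|C_{1,1}-C_{2,1}\|\ge2c\Delta_T .
\end{equation}

\emph{Step 2: a random coefficient.} Let $f_g=C_2(F_1^{-1}-F_2^{-1})C_2^*$, which is positive semidefinite. We have
\[
\tr(\Omega_2^{-1}f_g)=\tr\{(F_2-F_1)F_1^{-1}\}=\frac{\Delta^{2k}\varpi}{D+\Delta^{2k}\varpi},
\]
so $\|f_g\|\le M\min\{1,(\Delta/|\lambda|)^{2k}\}$. Let $g(u)$, $u\in\mathbb R$, be a real centred stationary Gaussian process with covariance function $\int e^{iu\lambda}f_g$, independent of the innovations. Its paths are smooth. Moreover, $E\|g^{(i)}(u)\|^2\le M\Delta^{2i+1}$ for $i\le s$, and $E\|g^{(s+1)}(u)\|^2\le M$.

Apply Gaussian tail bounds on a grid in $[0,T]$ of mesh $T^{-2s-3}$. Between grid points, $g^{(i)}$ moves by at most $(T^{-2s-3}\int_0^T\|g^{(i+1)}\|^2du)^{1/2}=O_P(T^{-s-1})$. So, with probability tending to one, $\sup_{[0,T]}\|g^{(i)}\|\le M\Delta^{i+1/2}\sqrt{\log T}$ for all $i\le s$. On that event, the derivatives of orders $0,\dots,s$ of $\tau\mapsto g(T\tau)/\mu$ are at most
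\[
MT^s\Delta^{s+1/2}\sqrt{\log T}/R\le M/\sqrt{\log T}.
\]

\emph{Step 3: the hypotheses.} Partition $x_t=(x_{1t},y_t^\top)^\top$ and $\epsilon_t=(\epsilon_{1t},\epsilon_{2t}^\top)^\top$. Let $x_{1t}=\mu$ for $t\le0$, and $x_{1t}=1+(1-1/\mu)x_{1,t-1}+\epsilon_{1t}$ for $t\ge1$. With $\mathsf L$ the lag operator, define
\begin{align*}
\mathbb P:&\quad y_t=C_1(\mathsf L)^{-1}\Omega_1^{1/2}\epsilon_{2t},\\
\mathbb Q_g:&\quad y_t=C_2(\mathsf L)^{-1}\xi_t,\qquad \xi_t=\Omega_2^{1/2}\epsilon_{2t}+g(t)x_{1,t-1}/\mu .
\end{align*}
Let $\mathbb Q$ be the average of $\mathbb Q_g$ over $g$. Both $\mathbb P$ and $\mathbb Q_g$ have the form \eqref{model}. Under $\mathbb Q_g$, the lower left block of $A_1(\tau)$ is $g(T\tau)/\mu$. The autoregressive polynomials are block triangular, so all companion eigenvalues are strictly inside the unit circle.

Each $x_{1t}-\mu$ is centred normal with variance at most $T$, and $R\ge T\log T$. Hence $\max_t|x_{1t}-\mu|\le\mu/2$ with probability $1-O(T^{-3})$. Given such a path, under $\mathbb P$ or $\mathbb Q$, $y$ is centred Gaussian. It is obtained by applying $C_j(\mathsf L)^{-1}$ to a sequence whose covariance operator has norm at most $M$. Its conditional second moment is therefore at most
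\[
M\int\tr F_j^{-1}\le M\int(D+\Delta^{2k})^{-1}\le M\Delta^{-2s-1}\le M(R/\log T)^2 .
\]
The last step uses $R^2\ge T^s(\log T)^2$. So $\max_t\|x_t\|>R$ has probability $O(T^{-3})$ under $\mathbb P$ and under $\mathbb Q$. Thus $\mathbb P\in\mathcal P_T(R)$. By Markov's inequality and Step 2, $\mathbb Q_g\in\mathcal P_T(R)$ for a set of $g$ whose probability tends to one.

\emph{Step 4: indistinguishability.} Suppose the factor $x_{1,t-1}/\mu$ in $\xi_t$ is replaced by $1$. After averaging over $g$, the process $y$ is then Gaussian, stationary and independent of $x_1$. Its spectral density is $(2\pi)^{-1}C_2^{-1}(\Omega_2+f_g)C_2^{-*}=(2\pi F_1)^{-1}$. This is exactly the law $\mathbb P$.

Condition on $x_1$, and consider any finite stretch of $(\xi_t)_{t\le T}$. Its covariance matrices with and without the factor are
\[
I\otimes\Omega_2+\mathsf D\,\mathsf C\,\mathsf D\qquad\text{and}\qquad I\otimes\Omega_2+\mathsf C .
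\]
Here $\|\mathsf C\|_{op}\le M$ and $\mathsf D=\diag(x_{1,t-1}/\mu)\otimes I$. Put $\varsigma^2=\sum_{t=1}^T(x_{1,t-1}/\mu-1)^2$. If $\varsigma\le1$, the two matrices differ by at most $M\varsigma$ in Frobenius norm, and both have eigenvalues at least $1/M$. For small $\varsigma$, the Gaussian Kullback--Leibler divergence is then at most $M\varsigma^2$. By Pinsker's inequality, the total variation distance is at most $M\varsigma$.

This bound does not depend on the stretch, so it holds for the whole sequence $\xi$, and hence for $y$. Since $E\varsigma^2\le T^2/\mu^2\to0$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

Let $\mathcal E$ be the event that $\check\Omega$ is at distance less than $c\Delta_T$ from the value of $\Omega(\tau)$ under $\mathbb P$. By \eqref{sep}, on $\mathcal E$ the error under every $\mathbb Q_g$ is at least $c\Delta_T$. As $\mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\to1$, the bound for $\Omega$ follows. The same argument applies to the lower right block of $A_1(\tau)$.
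\end{proof}

\section{Auxiliary Results}

\subsection{Preliminary Lemmas}

The first lemma is a form of the inequality of Freedman (1975).

\begin{lemma}\label{L1}
If $\{\zeta_t,\G_t\}$ is a finite square-integrable m.d.s.\ and $\lambda,x>0$, then
\[
\Pr\Big(\sum\zeta_t>\lambda\sum E(\zeta_t^2|\G_{t-1})+x/\lambda,\ \ \max\zeta_t\le1/\lambda\Big)\le e^{-x}.
\]
\end{lemma}

\begin{lemma}\label{L2}
Let $\{\xi_t,\G_t\}$ be a finite m.d.s.\ with $E(\xi_t^4|\G_{t-1})\le\sigma^4$, where $\sigma\ge1$. Let $g_t\in\mathbb R$ and $\ell_t\in[0,1]$ be $\G_{t-1}$-measurable. For $\mathsf b\ge1$ and $x>0$,
\[
\Pr\Big(\sum(2g_t\xi_t-g_t^2+\ell_t\xi_t^2)>2\sigma^2\sum\ell_t+72\sigma^4\mathsf bx,\ \ \max\xi_t^2\le\mathsf b\Big)\le e^{-x}.
\]
\end{lemma}

In the remaining lemmas, Assumptions \ref{A1}--\ref{A3} hold and we are in case (U) or (P). Let $\bar\epsilon_t=(1,\epsilon_t^\top,\dots,\epsilon_{t-q}^\top)^\top$.

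\begin{lemma}\label{L3}
Let $\zeta_t$ be a linear combination of the entries of $\bar\epsilon_t\bar\epsilon_t^\top-I$, with bounded nonrandom coefficients that may depend on $t$. Then $\sum_{t\in\mathcal J}\zeta_t=O_P(n\rho_T)$ uniformly over intervals $\mathcal J$ of at most $5n$ relevant dates. Consequently, $n^{-1}\sum_t\kappa_t\zeta_t=O_P(\rho_T)$ uniformly over $\tau\in\U$ and admissible $\kappa$.
\end{lemma}

\begin{lemma}\label{L4}
If $r_T\to_P0$, then uniformly over $\tau\in\U$ and admissible $\kappa$,
\[
\frac1n\sum_{|\tau_t-\tau|\le h}\|\wt v_t-v_t\|^2=O_P(\bar r),\qquad
\frac1n\sum_t\kappa_t(\wt v_t\wt v_t^\top-v_tv_t^\top)=O_P(\bar r).
\]
\end{lemma}

\begin{lemma}\label{L5}
Let $\{\phi_t,\F_t\}$ be an m.d.s.\ with $E\|\phi_t\|^{\delta'/2}\le M$ and $\|E(\phi_t\phi_t^\top|\F_{t-q-1})-I\|\le M/T$. Suppose that $T^{1-4/\delta'}h/(\log T)^6\to\infty$. For a nonempty nonrandom set $\mathcal I$ of pairs $(\tau,\beta)$ with $\tau\in[0,1]$ and $\|\beta\|=1$, put
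\[
S^*=\sup_{\mathcal I}\Big|\sum_tl_t(\tau)\beta^\top\phi_t\Big|\Big/\|l(\tau)\|,\qquad Z^*=\sup_{\mathcal I}|\beta^\top Z(\tau)|.
\]
Then $\sup_x|\Pr(S^*\le x)-\Pr(Z^*\le x)|\to0$ and $Z^*=O_P(\sqrt{\log T})$. Moreover, $\sup_x\Pr(|Z^*-x|\le\varepsilon_T)\to0$ whenever $\varepsilon_T\sqrt{\log T}\to0$.
\end{lemma}

\subsection{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
The variable $\zeta_t'=\min(\zeta_t,1/\lambda)$ has nonpositive conditional mean, and $\zeta_t'^2\le\zeta_t^2$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\{\lambda\sum\zeta'_t-\lambda^2\sum E(\zeta_t^2|\G_{t-1})\}$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $\sigma_t^2=E(\xi_t^2|\G_{t-1})$, and define the m.d.s.
\[
\zeta_t=\ell_t(\xi_t^2-\sigma_t^2)+2g_t\xi_t1\{|g_t|\le3\sigma\}+2(\xi_t^2-\sigma_t^2)1\{|g_t|>3\sigma\}.
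\]
Using $2g_t\xi_t\le2\xi_t^2+g_t^2/2$ when $|g_t|>3\sigma$, we find in both cases that
\[
2g_t\xi_t-g_t^2+\ell_t\xi_t^2\le\zeta_t-\min(g_t^2,1)+\sigma^2\ell_t .
\]
Also $E(\zeta_t^2|\G_{t-1})\le72\sigma^4\{\ell_t+\min(g_t^2,1)\}$, and $\zeta_t\le72\sigma^4\mathsf b$ when $\xi_t^2\le\mathsf b$. Apply Lemma \ref{L1} with $\lambda=1/(72\sigma^4\mathsf b)$. The terms $\min(g_t^2,1)$ cancel.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
It suffices to treat one entry. Each entry is an m.d.s.\ for $\F_{t-i}$, where $i$ is the smallest lag it involves. Its maximum over the relevant dates is $O_P(b)=o_P(1/\rho_T)$.

If only one lag is involved, the conditional variance is bounded. Apply Lemma \ref{L1} to $\pm\zeta_t$ with $\lambda=\rho_T$ and $x=3\log T$, and take a union bound over the at most $T^2$ intervals. This proves the claim for such entries. In particular, $\sum_{t\in\mathcal J}\|\epsilon_{t-j}\|^2\le Mn$ for all $\mathcal J$ and $j\le q$, with probability tending to one.

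An entry with lags $i<j$ has conditional variance at most $M\|\epsilon_{t-j}\|^2$, so the same argument applies to it. The last statement follows by summation by parts.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Let $y_t=Y_t-H(\tau_t)z_t$, and let $\wt y_t=(\wt x_t^\top,\wt u_t^\top)^\top$. The same bounded Lipschitz matrix function of $\tau_t$ maps $y_t$ to $v_t$ and $\wt y_t$ to $\wt v_t$. So it suffices to prove the lemma for $y_t$ and $\wt y_t$. Note that $y_t=\sum_{i=0}^qC_{i,t}\epsilon_{t-i}$ with bounded nonrandom $C_{i,t}$. Put $D_t=\wt y_t-y_t$.

In Steps 1 and 2, $m\le\lceil n^{2/3}\rceil$ is a nonrandom block length.

\emph{Step 1: one block.} By Taylor's theorem, $H(\tau_t)z_t=\Theta^\top w_t+e_t$ on a block $\B$. Here $\Theta$ is nonrandom with $\|\Theta\|\le M$. The remainder $e_t$ is $\F_{t-q-1}$-measurable, and $\|e_t\|\le M(m/T)^sR_T$.

Let $y_\B$, $e_\B$ and $D_\B$ stack the corresponding rows. Put $G=I+W_\B^\top W_\B$, $U=W_\B G^{-1/2}$ and $Q_\B=\|U^\top y_\B\|^2$. Direct calculation gives
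\[
D_\B-e_\B=U\big(G^{-1/2}\Theta-U^\top e_\B-U^\top y_\B\big).
\]
Both $U$ and $G^{-1/2}$ have operator norm at most one. Therefore
\begin{equation}\label{blk}
\|D_\B\|^2+\|y_\B^\top(D_\B-e_\B)\|\le M\big(1+\|e_\B\|^2+Q_\B\big).
\end{equation}

\emph{Step 2: two martingale bounds.} Call a union of consecutive blocks a \emph{run} if it consists of at most $5n$ dates, all relevant. Fix $i\le q$ and a coordinate $\xi_t$ of $C_{i,t}\epsilon_{t-i}$. This is an m.d.s.\ for $\G_t=\F_{t-i}$, and both $w_t$ and $e_t$ are $\G_{t-1}$-measurable.

We use the recursion of Lai and Wei (1982). With sums over the dates $j\le t$ of the current block, let
\[
G_t=I+\sum_jw_jw_j^\top,\qquad S_t=\sum_jw_j\xi_j,\qquad Q_t=S_t^\top G_t^{-1}S_t .
\]
Before the first date of each block these are reset to $I$, $0$ and $0$. Put $\ell_t=w_t^\top G_t^{-1}w_t\in[0,1)$ and $g_t=w_t^\top G_t^{-1}S_{t-1}$. The Sherman--Morrison formula gives
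\[
Q_t-Q_{t-1}=2g_t\xi_t-\frac{g_t^2}{1-\ell_t}+\ell_t\xi_t^2\le2g_t\xi_t-g_t^2+\ell_t\xi_t^2 .
\]
Also $\ell_t=1-\det G_{t-1}/\det G_t$, so $\sum_{t\in\B}\ell_t\le\log\det G\le M\log(TR_T)$. The quantity $Q_\B$ is at most $q+1$ times the sum, over $i$ and coordinates, of the terminal values of $Q_t$.

Fix $\nu\ge1$, and work on the event that $\|\epsilon_{t-i}\|^2\le\nu b$ for all relevant $t$ and $i\le q$. Its probability is at least $1-M\nu^{-\delta/2}$. Apply Lemma \ref{L2} on a run $\mathcal J$ with $x=4\log T$. Apply it again with $\ell_t=0$ and with $g_t$ equal to plus or minus a coordinate of $e_t$. There are at most $T^3$ pairs $(m,\mathcal J)$. Hence, outside an event of probability $O(1/T)$, simultaneously for all $m$ and all runs,
\begin{equation}\label{run}
\begin{split}
\sum_{\B\subset\mathcal J}Q_\B&\le M\frac nm\log(TR_T)+M\nu b\log T,\\
\Big\|\sum_{t\in\mathcal J}y_te_t^\top\Big\|&\le M\sum_{t\in\mathcal J}\|e_t\|^2+M\nu b\log T .
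\end{split}
\end{equation}

\emph{Step 3: the data-dependent block length.} Since \eqref{run} holds for all $m$ at once, it holds for the $m$ in \eqref{tune}. On the event $r_T\le1$ we have $R_T\le T^s$ and $m\le2(\log T)/r_T$. Consequently,
\[
\frac{\log(TR_T)}{m}\le M(r_T+n^{-2/3}\log T),\qquad \|e_t\|^2\le M(m/T)^{2s}R_T^2\le Mr_T .
\]
Together with \eqref{blk} and \eqref{run}, this gives, uniformly over runs,
\begin{equation}\label{sum}
\sum_{t\in\mathcal J}\|D_t\|^2+\sum_{\B\subset\mathcal J}\|y_\B^\top(D_\B-e_\B)\|+\Big\|\sum_{t\in\mathcal J}y_te_t^\top\Big\|=O_P(n\bar r).
\end{equation}
The blocks that meet a given window form a run $\mathcal J$. This proves the first claim.

For the second, write $\wt y_t\wt y_t^\top-y_ty_t^\top=D_tD_t^\top+y_tD_t^\top+D_ty_t^\top$. It remains to bound $\sum_t\kappa_ty_tD_t^\top$. Let $\kappa_\B$ be the value of $\kappa$ at the first date of $\B$. Then
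\[
\sum_t\kappa_ty_tD_t^\top=\sum_{\B\subset\mathcal J}\kappa_\B\,y_\B^\top(D_\B-e_\B)+\sum_{\B\subset\mathcal J}\kappa_\B\,y_\B^\top e_\B+\sum_{\B\subset\mathcal J}\sum_{t\in\B}(\kappa_t-\kappa_\B)y_tD_t^\top .
\]
The first term is $O_P(n\bar r)$ by \eqref{sum}. So is the second, by summation by parts over blocks, because $\kappa_\B$ has total variation at most $5$ on $\mathcal J$. In the third, $|\kappa_t-\kappa_\B|\le m/n$, so its norm is at most
\[
(m/n)^2\sum_{t\in\mathcal J}\|y_t\|^2+\sum_{t\in\mathcal J}\|D_t\|^2 .
\]
By Lemma \ref{L3}, $\sum_{\mathcal J}\|y_t\|^2=O_P(n)$ uniformly. Since $(m/n)^2\le4n^{-2/3}$, the third term is also $O_P(n\bar r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
We use Lindeberg's method with the smooth maximum of Chernozhukov, Chetverikov and Kato (2013).

The map $(\tau,\beta)\mapsto l_t(\tau)\beta/\|l(\tau)\|$ is bounded by $Mn^{-1/2}$ and is $MT$-Lipschitz. Replacing $\mathcal I$ by a $T^{-4}$-net therefore changes $S^*$ and $Z^*$ by $O_P(T^{-2})$. After including both signs, they become the largest coordinates of $\sum_ty_t$ and $\sum_ty_t^*$. These vectors have length $\mathsf n\le T^M$, and the coordinates of $y_t$ and $y_t^*$ are $\pm l_t\beta^\top\phi_t/\|l\|$ and $\pm l_t\beta^\top N_t/\|l\|$.

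The coordinates of $\sum_ty_t^*$ are standard normal, so their maximum has expectation $O(\sqrt{\log T})$. For a maximum $\mathsf Z$ of jointly normal standard variables, Theorem 3 of Chernozhukov, Chetverikov and Kato (2015) states that
\[
\sup_x\Pr(|\mathsf Z-x|\le\varepsilon)\le4\varepsilon(E\mathsf Z+1).
\]
This proves the last two claims.

Let $\varepsilon=1/\log T$ and $\varkappa=\varepsilon^{-1}\log\mathsf n$. The function $F(y)=\varkappa^{-1}\log\sum_ae^{\varkappa y_a}$ lies between $\max_ay_a$ and $\max_ay_a+\varepsilon$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $f(y)=\varphi((F(y)-x)/\varepsilon)$, so that
\[
1\{\max_ay_a\le x\}\le f(y)\le1\{\max_ay_a\le x+2\varepsilon\}.
\]
By differentiation, the sums of the absolute second and third partial derivatives of $f$ are at most $\Lambda=M(\log T)^5$. Hence, with $\nu=\delta'/2-2\in(0,1]$,
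\begin{equation}\label{hol}
\sum_{a,a'}|\partial_{aa'}f(y)-\partial_{aa'}f(y')|\le2\Lambda\|y-y'\|_\infty^\nu .
\end{equation}

Let $U_t=\sum_{j<t}y_j+\sum_{j>t}y_j^*$, and expand $f(U_t+y_t)-f(U_t+y_t^*)$ around $U_t$. The linear terms have mean zero. By \eqref{hol}, the remainders beyond second order have mean at most $M\Lambda n^{-\delta'/4}$. The quadratic terms contribute
\[
\tfrac12E\tr\{\nabla^2f(U_t)(y_ty_t^\top-Ey_t^*y_t^{*\top})\}.
\]
In this expression, delete $y_{t-q},\dots,y_{t-1}$ from $U_t$. By \eqref{hol} and H\"older's inequality, this costs at most $M\Lambda n^{-\delta'/4}$. The Hessian then depends only on $\F_{t-q-1}$ and the normal vectors. Conditioning on these bounds the term by $M\Lambda/(nT)$.

Summing over $t$ gives, uniformly in $x$,
\[
\Big|Ef\Big(\sum_ty_t\Big)-Ef\Big(\sum_ty_t^*\Big)\Big|\le M(\log T)^5\big(Tn^{-\delta'/4}+n^{-1}\big)\to0 .
\]
The two inequalities for $f$ and the anti-concentration bound now give the first claim.
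\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and Li, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

Bodelet, J., La Vecchia, D., Lederer, J. and Ch\'en, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.

Dolado, J. J. and L\"utkepohl, H. (1996). Making Wald tests work for cointegrated VAR systems. \emph{Econometric Reviews} 15, 369--386.

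Fan, J. and Zhang, W. (1999). Statistical estimation in varying coefficient models. \emph{Annals of Statistics} 27, 1491--1518.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

Gao, J., Peng, B., Wu, W. B. and Yan, Y. (2024). Time-varying multivariate causal processes. \emph{Journal of Econometrics} 240; arXiv:2206.00409.

Gao, J., Peng, B. and Yan, Y. (2023). Time-varying vector error-correction models: estimation and inference. arXiv:2305.17829.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Inoue, A. and Kilian, L. (2020). The uniform validity of impulse response inference in autoregressions. \emph{Journal of Econometrics} 215, 450--472.

Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. \emph{Journal of Econometrics} 227, 408--428.

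Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.

Montiel Olea, J. L. and Plagborg-M{\o}ller, M. (2021). Local projection inference is simpler and more robust than you think. \emph{Econometrica} 89, 1789--1823.

Phillips, P. C. B., Li, D. and Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics} 196, 180--195.

Primiceri, G. E. (2005). Time varying structural vector autoregressions and monetary policy. \emph{Review of Economic Studies} 72, 821--852.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

Rosenblum, M. (1968). Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{Journal of Mathematical Analysis and Applications} 23, 139--147.

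Toda, H. Y. and Yamamoto, T. (1995). Statistical inference in vector autoregressions with possibly integrated processes. \emph{Journal of Econometrics} 66, 225--250.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics} 36, 646--664.

Yan, Y., Gao, J. and Peng, B. (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.
\par}

\end{document}
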